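# A second-order jump-diffusion approximation for double-ended queues with catastrophes, repairs and state-dependent rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a double-ended queue in heavy traffic, with scaling parameter $\varepsilon$, which fails at the epochs of a Poisson process and restarts empty after each repair. For constant rates and exponential repairs, its law is known to converge to that of a Wiener process with jumps. We allow any repair-time distribution, and state-dependent rates that satisfy growth and non-degeneracy bounds but no continuity condition. We construct an explicit jump-diffusion process whose law at time $t$, rounded to the lattice, is within $C\varepsilon^2(1+1/t)$ of the law of the queue in exponentially weighted total variation, for every $t>0$. For constant rates and exponential repairs, at any fixed time, the usual approximation has error of exact order $\varepsilon$, and no choice of constant drift and variance improves on the order $\varepsilon^2$.

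## 1 Introduction

Queues with catastrophes rarely have tractable transient laws, and so they are often replaced in heavy traffic by jump-diffusion processes. Di Crescenzo et al. (2003) did this for the $M/M/1$ queue, Dharmaraja et al. (2015) for the Ehrenfest model, and Di Nunno et al. (2025) for a quasi birth-death process. Double-ended queues with impatience and without catastrophes were studied by Conolly et al. (2002), and their diffusion limits by Liu et al. (2015).

Our starting point is the double-ended queue of Di Crescenzo et al. (2012). It has catastrophe rate $\nu$, repair rate $\eta$, and birth and death rates

$$\lambda=\frac{\widehat\lambda}{\varepsilon}+\frac{\sigma^2}{2\varepsilon^2},\qquad \mu=\frac{\widehat\mu}{\varepsilon}+\frac{\sigma^2}{2\varepsilon^2},\tag{1.1}$$

all parameters being positive. Those authors find the state probabilities $P_n(t)$, and the density $f(x,t)$ of a Wiener process with drift $\widehat\lambda-\widehat\mu$ and variance $\sigma^2$ subject to the same failures. From the convergence of Laplace transforms they infer the heavy-traffic limit

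$$P_n(t)/\varepsilon\to f(x,t)\qquad(\varepsilon\downarrow0,\ n\varepsilon=x),\tag{1.2}$$

whose accuracy they examine numerically. Di Crescenzo et al. (2018) extend the model to time-dependent rates. We know of no error bound for the transient law in this literature.

The closest quantitative results come from neighbouring areas. Daly et al. (2025) bound Kolmogorov and Wasserstein-type errors in the asymmetric Laplace approximation of geometric sums, which corresponds to the steady state of the constant-rate queue. Braverman et al. (2024) show that a state-dependent variance raises the order of steady-state diffusion approximations. Without catastrophes and at a fixed time, second-order convergence of Markov chains to diffusions is known for constant coefficients (Mijatović et al. 2014) and for piecewise smooth coefficients on suitable grids (Zhang and Li 2022).

Here we replace (1.2) by the estimate

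$$\sum_n e^{\gamma\varepsilon|n|}\,\Big|P_n(t)-P\big\{|Z(t)-n|<\tfrac12\big\}\Big|\le C\varepsilon^2\Big(1+\frac1t\Big),\qquad t>0,$$

where $Z$ is an explicit jump-diffusion process depending on $\varepsilon$ (Theorem 3.3). The repair law is arbitrary. The rates need only satisfy the inequalities (2.1) below, so they may change by a fixed factor from each state to the next. Impatience and finite buffers are allowed. For the model (1.1), the estimate yields (1.2) with a sharp rate, uniformly in $x$ and in $t\ge t_0>0$.

Several tools are borrowed. The logarithmic mean of the rates is used as a diffusion coefficient in statistical physics; see Hänggi et al. (1984). Interpolating the solution of a discrete equation in order to compare generators is the idea of Braverman (2022). The weighted energy estimates follow Combes and Thomas (1973) and Davies (1989), and the contour argument is standard in numerical analysis (Thomée 2006). What we add is an exact error identity in which no differences of the rates between neighbouring states occur, together with a bound on it that is uniform in the Laplace variable. The identity removes the need for smoothness. The uniformity removes the factor $\log(1/\varepsilon)$ that recent repairs would otherwise contribute.

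The paper is arranged as follows. Section 2 describes the queue. Section 3 constructs the approximating process, compares the Laplace transforms and proves the error bound. Section 4 shows that its order is optimal and treats time-dependent rates, with the loss of a logarithm.

## 2 Discrete model with state-dependent rates

Let $S$ be a finite or infinite interval of integers containing $0$. Let $\widetilde N(t)$ be the birth-death process on $S$ with positive birth rates $\lambda_n$ and death rates $\mu_n$, started at $0$. At an end point of $S$ the jump leading out of $S$ is suppressed. Its rate is then immaterial, and we fix it by the convention $\lambda_n=\mu_n$ at end points. The generator is

$$(Lv)_n=\lambda_n(v_{n+1}-v_n)+\mu_n(v_{n-1}-v_n),$$

where a value of $v$ beyond an end point means the value at that end point.

The queue $N(t)$ evolves as $\widetilde N(t)$ until a catastrophe, occurring at rate $\nu>0$, sends it to a failure state $F$. After a repair time it restarts from $0$. Repair times are independent, with an arbitrary common law $G$ on $[0,\infty)$. We write $P_n(t)=P\{N(t)=n\}$ and $q(t)=P\{N(t)=F\}$.

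### 2.1 Heavy-traffic assumptions

Fix $K\ge1$ and $0<\varepsilon\le\frac12$, and put $\langle n\rangle=1+\varepsilon|n|$. Let $\alpha_n$ be the rate of moving away from $0$ and $\beta_n$ the rate of moving back. Thus $(\alpha_n,\beta_n)$ equals $(\lambda_n,\mu_n)$ for $n\ge0$ and $(\mu_n,\lambda_n)$ for $n\le0$, both readings being used at $n=0$. We assume that $S\supseteq\{0,\dots,\lceil1/(K\varepsilon)\rceil\}$ and that, for all $n\in S$,

$$\alpha_n\le\frac K{\varepsilon^2},\qquad \beta_n\ge\frac1{K\varepsilon^2},\qquad \frac{\alpha_n}{\beta_n}\le1+K\varepsilon,\qquad \frac{\beta_n}{\alpha_n}\le1+K\varepsilon\langle n\rangle^K.\tag{2.1}$$

The following systems satisfy these assumptions with $K$ independent of $\varepsilon$:

- the queue (1.1), and its restriction to $n\ge0$, which is the $M/M/1$ queue;
- the rates (1.1) with $\widehat\lambda,\widehat\mu,\sigma^2$ replaced by arbitrary bounded nonnegative sequences in $n$, the last being bounded away from $0$;
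- the queue with impatience, $\lambda_n=\lambda+\theta_1\max(-n,0)$ and $\mu_n=\mu+\theta_2\max(n,0)$, with $\lambda,\mu$ as in (1.1);
- the Ehrenfest model on $\{-M,\dots,M\}$ with rates $\lambda'(M-n)$ and $\mu'(M+n)$, where $M\asymp\varepsilon^{-2}$, $\lambda',\mu'\asymp1$ and $\lambda'-\mu'=O(\varepsilon)$.

In Sections 2 and 3, $C$ denotes constants depending only on $K$ and $\nu$, and $\asymp$ denotes equality up to such constants. Put $b_n=\lambda_n-\mu_n$. From (2.1),

$$|b_n|\le \frac{C\langle n\rangle^K}{\varepsilon},\qquad \Big|\log\frac{\lambda_n}{\mu_n}\Big|\le K\varepsilon\langle n\rangle^K,\qquad \frac1{\min(\lambda_n,\mu_n)}\le C\varepsilon^2\langle n\rangle^K.\tag{2.2}$$

### 2.2 Relation with the process without catastrophes

We need the usual decomposition at the last repair, together with some regularity of its kernel. Let $\widetilde P_n(t)=P\{\widetilde N(t)=n\}$.

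**Proposition 2.1.** *We have*

$$P_n(t)=e^{-\nu t}\widetilde P_n(t)+\int_0^t r(t-s)\,e^{-\nu s}\,\widetilde P_n(s)\,ds,\tag{2.3}$$

*where $r$ depends only on $\nu$ and $G$, satisfies $0\le r\le\nu$, and has variation at most $\nu(1+\nu)$ on every interval of length $1$.*

**Proof.** Let $p=1-q$ on $[0,\infty)$ and $p=0$ on $(-\infty,0)$. Catastrophes have mean intensity $\nu p(t)$, so completed repairs have mean intensity

$$r(t)=\nu\int p(t-s)\,G(ds)\le\nu.$$

Splitting according to the start of the current working period gives (2.3). Since $p(t)=1-\nu\int_0^tp+\int_0^tr$, we have $|p'|\le\nu$ on $(0,\infty)$. Hence $p$ has variation at most $1+\nu$ on every unit interval, and the claim on $r$ follows. $\square$

For exponential repairs, $r(t)=\eta q(t)$.

## 3 Jump-diffusion approximation of second order

We measure space in lattice units. Let $I_n=[n-\frac12,n+\frac12]$ and $I=\bigcup_{n\in S}I_n$. Define

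$$a_n=\frac{\lambda_n-\mu_n}{\log\lambda_n-\log\mu_n}\qquad(a_n=\lambda_n\ \text{ if }\lambda_n=\mu_n),$$

which lies between $\lambda_n$ and $\mu_n$. Let $\widetilde Z(t)$ be the diffusion on $I$, started at $0$, that has **drift $b_n$ and infinitesimal variance $2a_n$ on $I_n$** and is reflected at the finite ends of $I$.

The approximating process $Z(t)$ is obtained from $\widetilde Z(t)$ by the same catastrophes and repairs as in Section 2. Then $P\{Z(t)=F\}=q(t)$, and the probabilities

$$\widehat P_n(t)=P\{Z(t)\in I_n\}$$

satisfy (2.3) with $P\{\widetilde Z(s)\in I_n\}$ in place of $\widetilde P_n(s)$.

Define weights by $m_0=1$ and $m_n\lambda_n=m_{n+1}\mu_{n+1}$. Let $c(x)$ be the continuous function on $I$ whose logarithm is affine on each $I_n$, with

$$c(n-\tfrac12)=m_n\mu_n,\qquad c(n+\tfrac12)=m_n\lambda_n.$$

Put $m(x)=c(x)/a_n$ on $I_n$. Then $c'=b_nm$ on $I_n$, the generator of $\widetilde Z$ is $\mathcal Lg=(cg')'/m$, and the choice of $a_n$ gives

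$$\int_{I_n}m(x)\,dx=m_n.$$

We record some direct consequences of (2.1) and (2.2):

$$c(x')\le e^{K\varepsilon|x'-x|}c(x)\qquad\text{if } -\tfrac12\le x\le x'\ \text{ or }\ x'\le x\le\tfrac12,\tag{3.1}$$

$$\frac{m_{n+1}}{K\varepsilon^2}\le c(n+\tfrac12)\le\frac{Km_n}{\varepsilon^2}\quad(n\ge0),\qquad m_n\le Ce^{K\varepsilon|n|},\tag{3.2}$$

$$m\le C\varepsilon^2\langle n\rangle^Kc\ \text{ on }I_n,\qquad m_n\le C\varepsilon^2\langle n\rangle^Kc(n\pm\tfrac12).\tag{3.3}$$

The mirror image of (3.2) holds to the left of $0$. Moreover, within distance $2/\varepsilon$ of the origin we have $c\asymp\varepsilon^{-2}$, $m\asymp1$ and $m_n\asymp1$.

**Proposition 3.1.** *Let $0<\gamma\le1$ and $H(x)=\cosh(\gamma\varepsilon x)$. There is $C_1=C_1(K)$ such that $LH\le C_1\gamma H$ and $\mathcal LH\le C_1\gamma H$. Neither $\widetilde N$ nor $\widetilde Z$ explodes, and for either process started at $x$ the mean of $H$ at time $t$ is at most $e^{C_1\gamma t}H(x)$.*

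**Proof.** Suppressing a jump at an end point only lowers $LH$, so

$$(LH)_n\le(\lambda_n+\mu_n)(\cosh\gamma\varepsilon-1)H(n)+b_n\sinh(\gamma\varepsilon)\sinh(\gamma\varepsilon n),$$

$$\mathcal LH(x)=a_n\gamma^2\varepsilon^2H(x)+b_n\gamma\varepsilon\sinh(\gamma\varepsilon x),\qquad x\in I_n.$$

Both $a_n$ and $\lambda_n+\mu_n$ are at most $2K\varepsilon^{-2}+|b_n|$. If $|n|\le2$, or if the drift points away from $0$, then $|b_n|\le C/\varepsilon$ and the two inequalities follow. Otherwise the drift term is nonpositive and outweighs the contribution of $|b_n|$ to the first term, because $\tanh(\gamma\varepsilon|x|)\ge\gamma\varepsilon\ge\tanh(\gamma\varepsilon/2)$ for $|x|\ge2$.

Reflection pushes towards $0$. Hence $e^{-C_1\gamma t}H$ is a nonnegative local supermartingale along either process, which gives the remaining claims. $\square$

### 3.1 Comparison of the Laplace transforms

In this subsection $S$ is finite; no constant depends on its size. Put $\nu_0=\frac12\min(\nu,1)$ and fix $\gamma\in(0,\frac12]$ with $4C_1\gamma\le\nu_0$. Let $\varphi$ be a real sequence with $|\varphi_n|\le e^{\gamma\varepsilon|n|}$, and set

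$$E(t)=\sum_n\varphi_n\big[P\{\widetilde Z(t)\in I_n\}-\widetilde P_n(t)\big].$$

We use the following classical facts on regular reflecting diffusions on a compact interval (Itô and McKean 1965, Chapter 4). The variable $\widetilde Z(t)$ has a density for $t>0$. For $w\notin(-\infty,0]$ there is a unique Green function $u\in H^1(I)$, holomorphic in $w$, such that

$$\int_Ic\,u'g'+w\int_Iu\,g\,m=g(0)\qquad\text{for all }g\in H^1(I).\tag{3.4}$$

For $\operatorname{Re}w>0$, the function $um$ is the Laplace transform of the density of $\widetilde Z(t)$.

Let $v=(w-L)^{-1}\varphi$. The Laplace transform of $E$ thus extends holomorphically to $w\notin(-\infty,0]$ as

$$E^*(w)=\sum_n\varphi_n\int_{I_n}um-v_0.$$

Write $D_n=\frac12(v_{n+1}-v_{n-1})$ and $\Delta_n=v_{n+1}-2v_n+v_{n-1}$, so that

$$(Lv)_n=\tfrac12(\lambda_n+\mu_n)\Delta_n+b_nD_n.\tag{3.5}$$

For $R\ge1$ put

$$T_n=|(Lv)_n|+\frac{\sqrt R}{\varepsilon}|D_n|,\qquad U_n=\int_{I_n}\Big(R|u|+\frac{\sqrt R}{\varepsilon}|u'|\Big)m.$$

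**Proposition 3.2.** *If $R\ge\max(1,|w|)$, then*

$$|E^*(w)|\le C\varepsilon^2\Big[|(Lv)_0|+\frac{|v_1-v_0|}{\varepsilon}+\sum_n\langle n\rangle^{2K}T_nU_n\Big].\tag{3.6}$$

**Proof.** On $I_n$ write $x=n+y$ and define

$$V(x)=v_n+yD_n+\big(\tfrac18+\tfrac12y^2\big)\Delta_n.$$

At $n+\frac12$, from either side, $V=\frac12(v_n+v_{n+1})$ and $V'=v_{n+1}-v_n$. So $V$ is $C^1$, and $V'$ vanishes at the ends of $I$. Integrating by parts in (3.4) gives $V(0)=\int_I um\,(w-\mathcal L)V$.

Let $\bar y_n=m_n^{-1}\int_{I_n}ym$. Since $(yc)'=(a_n+b_ny)m$, we have

$$a_n+b_n\bar y_n=\tfrac12(\lambda_n+\mu_n).\tag{3.7}$$

Together with (3.5), this shows that $\mathcal LV=(Lv)_n+b_n(y-\bar y_n)\Delta_n$ on $I_n$. As $wv-Lv=\varphi$, we obtain the identity

$$E^*(w)=\frac{\Delta_0}8-\sum_n\int_{I_n}um\Big\{w\big[\bar y_nD_n+(\tfrac18+\tfrac12y^2)\Delta_n\big]+(y-\bar y_n)(wD_n-b_n\Delta_n)\Big\}.\tag{3.8}$$

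The function $(y-\bar y_n)m$ has a primitive that vanishes at both ends of $I_n$. Its modulus is at most $m(x)$, as one sees by integrating from the end where the monotone function $m$ is smaller. Hence

$$\Big|\int_{I_n}(y-\bar y_n)um\Big|\le\int_{I_n}|u'|m\le\frac{\varepsilon U_n}{\sqrt R}.$$

Next, $\bar y_n$ is the mean of the density proportional to $e^{\kappa y}$ on $[-\frac12,\frac12]$, with $\kappa=\log(\lambda_n/\mu_n)$. This mean vanishes at $\kappa=0$, and its derivative in $\kappa$ is a variance, at most $\frac14$. So (2.2) gives $|\bar y_n|\le C\varepsilon\langle n\rangle^K$.

Finally $|D_n|\le\varepsilon T_n/\sqrt R$, and (3.5), (2.1) and (2.2) give $|\Delta_n|\le C\varepsilon^2\langle n\rangle^KT_n$. The $n$th term of the sum in (3.8) is therefore at most $C\varepsilon^2\langle n\rangle^{2K}T_nU_n$ in modulus. The term $\Delta_0$ is bounded by means of $(Lv)_0=\mu_0\Delta_0+b_0(v_1-v_0)$. $\square$

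It remains to bound the bracket in (3.6). We begin with an interpolation inequality.

**Proposition 3.3.** *Let $n\ge0$ belong to $S$, and let $\ell$ be an integer with $1\le\ell\le2/\varepsilon$. Every complex sequence $v$ satisfies*

$$|v_{n+1}-v_n|\le C\big(\ell^{-1}\max|v|+\ell\varepsilon^2\max|Lv|\big),$$

*with maxima over $S\cap[n,n+\ell]$. The mirror statement holds for $n\le0$.*

**Proof.** Write $c_k=c(k+\frac12)$. For $k\in S$ with $n\le k<n+\ell$,

$$c_n(v_{n+1}-v_n)=c_k(v_{k+1}-v_k)-\sum_{n<j\le k}m_j(Lv)_j.$$

By (3.1) and (3.2), $c_k\le Cc_n$ and $m_j\le C\varepsilon^2c_n$. So the last sum is at most $Cc_n\ell\varepsilon^2\max|Lv|$ in modulus. If one of these $k$ is the right end of $S$, then $v_{k+1}=v_k$ and we are done. Otherwise average over $k$ with weights proportional to $1/c_k$. The first term becomes $(v_{n+\ell}-v_n)/\sum_kc_k^{-1}$, whose modulus is at most $Cc_n\ell^{-1}\max|v|$. $\square$

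**Theorem 3.1.** *There is $\omega=\omega(K)\ge4$ such that, if $\varepsilon\le\omega^{-1/2}$, then $|E^*(w)|\le C\varepsilon^2$ throughout*

$$\Omega=\{|w|\ge\omega,\ |\arg w|\le2\pi/3\}\cup\{\operatorname{Re}w\ge\nu_0\}.$$

**Proof.** *Step 1: an energy inequality.* We treat the chain and the diffusion together; constants in this step depend only on $K$. Let $\|\cdot\|$ be the norm of $L^2(m\,dx)$ or of $\ell^2(m_n)$. For the diffusion put

$$\mathcal D(f,g)=\int cf'\bar g',\qquad \Gamma(f)=\int c|f|^2.$$

For the chain, summing over the edges of $S$, put

$$\mathcal D(f,g)=\sum c(n+\tfrac12)(f_{n+1}-f_n)\overline{(g_{n+1}-g_n)},\qquad \Gamma(f)=\sum c(n+\tfrac12)(|f_n|^2+|f_{n+1}|^2).$$

Write $\mathcal D(f)=\mathcal D(f,f)$. In both cases

$$\Gamma(f)\le C\big(\varepsilon^{-2}\|f\|^2+\mathcal D(f)\big).\tag{3.9}$$

For the chain, this follows from (3.2) and $|f_{n+1}|^2\le2|f_n|^2+2|f_{n+1}-f_n|^2$ for $n\ge0$, and from their mirror images. For the diffusion, $c\le K\varepsilon^{-2}m$ on $I_0$. If $n\ge1$, $x\in I_n$ and $x'\in I_{n-1}$, then (3.1) and (3.2) give

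$$c(x)|f(x)|^2\le C\varepsilon^{-2}m_{n-1}|f(x')|^2+C\int_{I_{n-1}\cup I_n}c|f'|^2.$$

Average over $x'$ with density $m/m_{n-1}$, integrate over $x$, and sum over $n$. The cells with $n\le-1$ are treated in the same way, and (3.9) follows.

Now let $w\neq0$ satisfy $|\arg w|\le2\pi/3$. With $\delta\in(0,\frac12]$ to be chosen, put

$$R=\min(|w|,\varepsilon^{-2}),\qquad h=\varepsilon\sqrt R\le1,\qquad\theta=\delta h,\qquad Q(f)=\mathcal D(f)+R\|f\|^2.$$

Multiplying by $e^{-i(\arg w)/2}$ and taking real parts shows that $|\mathcal D(f)+w\|f\|^2|\ge Q(f)/2$. By (3.9), $\theta^2\Gamma(f)\le C\delta^2Q(f)$.

Let $\psi(x)$ be either $2\theta|x|$ or $-\theta|x|$. By the product rule, continuous or discrete,

$$|\mathcal D(e^{-\psi}f,e^\psi f)-\mathcal D(f)|\le C\big(\theta\sqrt{\mathcal D(f)\Gamma(f)}+\theta^2\Gamma(f)\big)\le C\delta Q(f).$$

We may therefore fix $\delta=\delta(K)$ so small that

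$$\big|\mathcal D(e^{-\psi}f,e^\psi f)+w\|f\|^2\big|\ge Q(f)/4.\tag{3.10}$$

The product rule also gives

$$\int c\,e^{2\psi}|(e^{-\psi}f)'|^2\le CQ(f),\tag{3.11}$$

and the analogous bound for the chain. Set $\omega=(2K/\delta)^2$.

*Step 2: weighted bounds for $|w|\ge\omega$, $|\arg w|\le2\pi/3$.* Here $R\ge\omega$, so $\theta\ge2K\varepsilon$. Let $\ell=\lceil1/(Kh)\rceil$. Then $[0,\ell]\subset I$ and $\ell\le2/h\le2/\varepsilon$. On this interval $c\asymp\varepsilon^{-2}$ and the weights $m$, $m_n$ are of order $1$. In both settings, therefore,

$$\max_{[0,\ell]}|f|^2\le C\big(\ell^{-1}\|f\|^2+\ell\varepsilon^2\mathcal D(f)\big)\le C\,\frac hR\,Q(f).\tag{3.12}$$

Take $f=e^{2\theta|x|}u$, and use $g=e^{2\theta|x|}\bar f$ in (3.4). By (3.10), $Q(f)\le4|f(0)|$, and (3.12) yields

$$Q(e^{2\theta|x|}u)\le Ch/R.\tag{3.13}$$

Next take $f=e^{-\theta|n|}v$, and pair $(w-L)v=\varphi$ with $e^{-\theta|n|}f$. By (3.10), $Q(f)\le4\|e^{-\theta|n|}\varphi\|\,\|f\|$. Since $(K+2\gamma)\varepsilon\le\theta$, (3.2) gives

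$$\|e^{-\theta|n|}\varphi\|^2\le\sum_nm_ne^{2(\gamma\varepsilon-\theta)|n|}\le C\sum_ne^{-\theta|n|}\le C/h.\tag{3.14}$$

As $\|f\|^2\le Q(f)/R$, and using (3.12) once more,

$$Q(e^{-\theta|n|}v)\le\frac C{hR},\qquad\max_{0\le n\le\ell}|v_n|\le\frac CR.\tag{3.15}$$

*Step 3: conclusion in the sector.* If $|w|\ge\varepsilon^{-2}$, then $R=\varepsilon^{-2}$. By (3.13), (3.14) and the Cauchy–Schwarz inequality, $\int|u|m\,e^{\gamma\varepsilon|x|}\le C/R$. Also $|v_0|\le C/R$. Both terms of $E^*(w)$ are thus $O(\varepsilon^2)$.

If $\omega\le|w|\le\varepsilon^{-2}$, then $R=|w|$ and we use (3.6). From $Lv=wv-\varphi$ and (3.15) we get $|Lv|\le C$ on $[0,\ell]$. Proposition 3.3 then gives

$$|v_1-v_0|\le C(h/R+\varepsilon^2/h)\le C\varepsilon.$$

By (3.3), (3.11), (3.14) and (3.15),

$$\sum_nm_n\langle n\rangle^{-K}e^{-2\theta|n|}T_n^2\le C\big[h^{-1}+R\,Q(e^{-\theta|n|}v)\big]\le C/h.$$

By the Cauchy–Schwarz inequality on each cell, followed by (3.3), (3.11) and (3.13),

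$$\sum_nm_n^{-1}\langle n\rangle^{-K}e^{4\theta|n|}U_n^2\le CR\,Q(e^{2\theta|x|}u)\le Ch.$$

Hence

$$\sum_n\langle n\rangle^{2K}T_nU_n\le C\sup_n\langle n\rangle^{3K}e^{-\theta|n|}\le C,$$

and the bracket in (3.6) is bounded.

*Step 4: the region $\operatorname{Re}w\ge\nu_0$, $|w|\le\omega$.* We now use (3.6) with $R=\omega$. Proposition 3.1, applied with $\gamma$ and with $2\gamma$, gives

$$|v_n|\le Ce^{\gamma\varepsilon|n|},\qquad\int_I|u|\,m\,e^{2\gamma\varepsilon|x|}\le C.$$

So $|(Lv)_n|\le Ce^{\gamma\varepsilon|n|}$. Proposition 3.3 with $\ell=\lceil1/\varepsilon\rceil$ gives $|v_{n+1}-v_n|\le C\varepsilon e^{\gamma\varepsilon|n|}$, and therefore $T_n\le Ce^{\gamma\varepsilon|n|}$.

By (3.4), $(cu')'=wum$ away from $0$, and $u'$ vanishes at the ends of $I$. Integrating from the end on the same side as $x$ gives $|cu'|(x)\le Ce^{-2\gamma\varepsilon|x|}$. By (3.3),

$$U_n\le C\int_{I_n}|u|m+C\varepsilon\langle n\rangle^Ke^{-2\gamma\varepsilon|n|}.$$

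Thus $\sum_n\langle n\rangle^{2K}T_nU_n\le C$, and the bracket in (3.6) is again bounded. $\square$

### 3.2 Error in the transient and steady-state distributions

Put $\varepsilon_0=\omega^{-1/2}$. We first invert the transform.

**Theorem 3.2.** *For finite $S$, $\varepsilon\le\varepsilon_0$ and $t>0$,*

$$|E(t)|\le C\varepsilon^2\Big(e^{\nu_0t}+\frac1t\Big),\qquad\Big|\int_0^tE(s)\,ds\Big|\le C\varepsilon^2e^{\nu_0t}.\tag{3.16}$$

**Proof.** The function $\int_0^t(t-s)E(s)\,ds$ has transform $E^*(w)/w^2$. By Theorem 3.1, its inversion integral along $\operatorname{Re}w=\nu_0$ converges absolutely and may be moved to $\partial\Omega$. Since $E$ is continuous on $(0,\infty)$, differentiation gives

$$\int_0^tE(s)\,ds=\frac1{2\pi i}\int_{\partial\Omega}e^{wt}E^*(w)\frac{dw}w,\qquad E(t)=\frac1{2\pi i}\int_{\partial\Omega}e^{wt}E^*(w)\,dw.$$

The contour consists of two rays, on which $\operatorname{Re}w=-|w|/2$, and of a part of bounded length, on which $\operatorname{Re}w\le\nu_0\le|w|$. This proves the first bound, and the second when $t\ge1/\omega$.

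When $t<1/\omega$, move the contour to the boundary of $\{|w|\ge1/t,\ |\arg w|\le2\pi/3\}$, which lies in $\Omega$. On it, $\int|e^{wt}|\,|dw|/|w|$ is an absolute constant. $\square$

The first bound in (3.16) is not integrable at $t=0$. The second records the cancellation that controls the contribution of recent repairs. We can now prove the main result.

**Theorem 3.3.** *Let $K\ge1$ and $\nu>0$. There are positive constants $\varepsilon_0,\gamma,C$, depending only on $K$ and $\nu$, with the following property. For every queue satisfying the assumptions of Section 2.1 with $\varepsilon\le\varepsilon_0$, every repair law $G$ and every $t>0$,*

$$\sum_{n\in S}e^{\gamma\varepsilon|n|}\,\big|P_n(t)-\widehat P_n(t)\big|\le C\varepsilon^2\Big(1+\frac1t\Big).\tag{3.17}$$

*If $G$ has finite mean, the steady-state distributions satisfy the same bound with right-hand side $C\varepsilon^2$.*

**Proof.** First let $S$ be finite. Fix $t$ and choose $\varphi_n=e^{\gamma\varepsilon|n|}\operatorname{sgn}(\widehat P_n(t)-P_n(t))$. By (2.3), the left side of (3.17) equals

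$$e^{-\nu t}E(t)+\int_0^tk(s)E(s)\,ds,\qquad k(s)=r(t-s)e^{-\nu s}.$$

By (3.16), the first term is at most $C\varepsilon^2(1+1/t)$. By Proposition 2.1, $k(t)\le\nu e^{-\nu t}$, and $k$ has variation at most $Ce^{-\nu j}$ on $[j,j+1]\cap[0,t]$. Integration by parts and the second bound in (3.16) show that the integral is at most

$$C\varepsilon^2\Big(e^{-(\nu-\nu_0)t}+\sum_{j\ge0}e^{-(\nu-\nu_0)j}\Big)\le C\varepsilon^2.$$

If $S$ is infinite, replace it by $S\cap[-M,M]$ and put $\lambda_n=\mu_n=\varepsilon^{-2}$ at the new end points. For large $M$ the assumptions hold with the same $K$. Each truncated process agrees with the original one until it reaches distance $M-1$ from $0$. By non-explosion, the probabilities $P_n(t)$ and $\widehat P_n(t)$ converge as $M\to\infty$, and Fatou's lemma gives (3.17).

If $G$ has finite mean, both processes are regenerative, with an integrable cycle length that has a density. Their laws converge as $t\to\infty$, and Fatou's lemma gives the last assertion. $\square$

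Because of the weight in (3.17), every moment of $\varepsilon N(t)\mathbf 1_{\{N(t)\ne F\}}$ is approximated to the same order by that of the rounded process. The truncation argument also extends the first bound in (3.16) to infinite $S$ when $|\varphi|\le1$.

## 4 Remarks on the order of the approximation

We return to the queue (1.1) on $\mathbb Z$ with exponential repairs. Constants may now depend on its parameters. Put

$$\widehat b=\widehat\lambda-\widehat\mu,\qquad\rho_\varepsilon=\sigma^2+\varepsilon(\widehat\lambda+\widehat\mu).$$

Let $X^{b,\rho}$ be the Wiener process with drift $b$ and variance $\rho>0$, subject to the same catastrophes and repairs. The process of Di Crescenzo et al. (2012) is $X^{\widehat b,\sigma^2}$. By (3.7), $\varepsilon Z$ is $X^{\widehat b,\rho}$ with $\rho=\rho_\varepsilon+O(\varepsilon^2)$. Define

$$d_\varepsilon(b,\rho)=\sum_n\big|P_n(t)-P\{X^{b,\rho}(t)\in\varepsilon I_n\}\big|.$$

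**Theorem 4.1.** *Fix $t\in(0,\infty]$, where $t=\infty$ means the steady state. For all small $\varepsilon$, uniformly in $b\in\mathbb R$ and $\rho>0$,*

$$d_\varepsilon(b,\rho)\asymp\varepsilon^2+\min\{1,\ |b-\widehat b|+|\rho-\rho_\varepsilon|\},$$

*with constants that may depend on $t$. In particular $d_\varepsilon(\widehat b,\sigma^2)\asymp\varepsilon$, whereas $\inf_{b,\rho}d_\varepsilon(b,\rho)\asymp\varepsilon^2$.*

**Proof.** Put $\zeta=|b-\widehat b|+|\rho-\rho_\varepsilon|$. Given that the current working period has age $s$, the variables $X^{b,\rho}(t)$ and $\varepsilon Z(t)$ are normal, at total variation distance at most $C(\zeta+\varepsilon^2)(1+\sqrt s)$. The upper bound follows from (2.3), Theorem 3.3 and $d_\varepsilon\le2$.

Suppose the lower bound fails, so that $d_\varepsilon(b,\rho)=o(\varepsilon^2+\min(1,\zeta))$ along a sequence of triples $(\varepsilon,b,\rho)$ with $\varepsilon\to0$. By the upper bound, $X^{b,\rho}(t)$ converges weakly to $X^{\widehat b,\sigma^2}(t)$. Tightness forces $(b,\rho)$ to stay bounded, and the first two moments of the limit law identify every limit point as $(\widehat b,\sigma^2)$. Hence $\zeta\to0$.

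For $\operatorname{Re}z\ge0$ define

$$\Phi(z)=e^{-(\nu+z)t}+\int_0^tr(t-s)e^{-(\nu+z)s}\,ds.$$

For $t=\infty$ this means $r(\infty)/(\nu+z)$, with $r(\infty)=\eta\nu/(\eta+\nu)$. Fix $\xi\in\mathbb R$. By (2.3), $\sum_ne^{i\xi\varepsilon n}P_n(t)=\Phi(z_\varepsilon)$, where

$$z_\varepsilon=\lambda(1-e^{i\varepsilon\xi})+\mu(1-e^{-i\varepsilon\xi})=-i\widehat b\xi+\frac{\rho_\varepsilon\xi^2}2+\varepsilon^2\Big(\frac{i\widehat b\xi^3}6-\frac{\sigma^2\xi^4}{24}\Big)+O(\varepsilon^3).$$

The density of $X^{b,\rho}(t)$ has Fourier transform $\Phi(z(\xi))$, with $z(\xi)=-ib\xi+\rho\xi^2/2$.

To account for rounding, expand $e^{-i\varepsilon\xi y}$ in a Fourier series on $|y|<\frac12$; its partial sums converge boundedly. The constant coefficient is $1-\varepsilon^2\xi^2/24+O(\varepsilon^4)$. For $k\ne0$, the $k$th coefficient is $O(\varepsilon/|k|)$, and it multiplies $\Phi(z(\xi+2\pi k/\varepsilon))=O(\varepsilon^2/k^2)$. Consequently

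$$\sum_ne^{i\xi\varepsilon n}P\{X^{b,\rho}(t)\in\varepsilon I_n\}=\Phi(z(\xi))\Big(1-\frac{\varepsilon^2\xi^2}{24}\Big)+O(\varepsilon^3).$$

The two transforms differ by at most $d_\varepsilon(b,\rho)$. Pass to a subsequence along which $(b-\widehat b,\ \rho-\rho_\varepsilon,\ \varepsilon^2)/(\zeta+\varepsilon^2)$ converges to a nonzero vector $(p_1,p_2,p_3)$. With $z_0=-i\widehat b\xi+\sigma^2\xi^2/2$, we get for every $\xi$

$$\Phi'(z_0)\Big[-ip_1\xi+\frac{p_2\xi^2}2-p_3\Big(\frac{i\widehat b\xi^3}6-\frac{\sigma^2\xi^4}{24}\Big)\Big]=p_3\,\Phi(z_0)\,\frac{\xi^2}{24}.$$

As $\xi\to\infty$, we have $z_0\Phi(z_0)\to r(t)$ and $z_0^2\Phi'(z_0)\to-r(t)$, where $r(t)>0$. The left side therefore tends to $-p_3r(t)/(6\sigma^2)$ and the right side to $p_3r(t)/(12\sigma^2)$, so $p_3=0$. Since $\Phi'(z_0)\ne0$ for large $\xi$, also $p_1=p_2=0$. This is a contradiction. $\square$

Thus the order in Theorem 3.3 is optimal. The term $1/t$ cannot be dropped either. At $t=\tau\varepsilon^2$, as $\varepsilon\to0$, the probability $1-P_0(t)$ tends to $\sigma^2\tau+O(\tau^2)$. The limit of $1-\widehat P_0(t)$ is exponentially small in $1/\tau$, so the two limits differ for small fixed $\tau$.

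We next recover the limit (1.2), now with a rate.

**Proposition 4.1.** *For every $t_0>0$ and all small $\varepsilon$,*

$$\sup_{t\ge t_0}\ \sup_{n\in\mathbb Z}\ |P_n(t)/\varepsilon-f(n\varepsilon,t)|\asymp\varepsilon,$$

*with constants that may depend on $t_0$.*

**Proof.** By (3.17), $|P_n(t)-\widehat P_n(t)|\le C\varepsilon^2$. The density of $\varepsilon Z(t)$ is the mixture (2.3) of normal densities $g_s$ with mean $\widehat bs$ and variance $\rho s$, where $\rho=\sigma^2+O(\varepsilon)$. These satisfy

$$g_s\le Cs^{-1/2},\qquad|g_s'|\le C/s,\qquad|g_s'(x)|\le C(1+|x|/s)\,g_s(x).$$

Also $\int_0^\infty|x|s^{-1}g_s(x)\,ds\le1$, since the integrand is a first-passage density. So the mixture is Lipschitz in $x$, uniformly for $t\ge t_0$, and $\widehat P_n(t)/\varepsilon$ is within $C\varepsilon$ of its value at $n\varepsilon$. Replacing $\rho$ by $\sigma^2$ changes $g_s$ by at most $C\varepsilon s^{-1/2}$. This proves the upper bound.

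For the lower bound, let $t\to\infty$ at $n=0$. The steady-state formulas of Di Crescenzo et al. (2012) read

$$P_0(\infty)=\frac{r(\infty)}{\sqrt{(\lambda+\mu+\nu)^2-4\lambda\mu}},\qquad f(0,\infty)=\frac{r(\infty)}{\sqrt{\widehat b^{\,2}+2\sigma^2\nu}}.$$

Substituting (1.1) gives

$$\frac{\varepsilon f(0,\infty)}{P_0(\infty)}-1=\frac{\nu(\widehat\lambda+\widehat\mu)}{\widehat b^{\,2}+2\sigma^2\nu}\,\varepsilon+O(\varepsilon^2).\qquad\square$$

For the parameters of Table 1 in that paper the coefficient of $\varepsilon$ is $3/19$. This agrees with the relative error $0.00158$ reported there for $n=0$ and $\varepsilon=0.01$.

Finally, we consider the time-dependent model of Di Crescenzo et al. (2018). Theorem 3.3 does not cover it, and the bound we obtain is weaker by a logarithm.

**Proposition 4.2.** *Let $\widehat\lambda,\widehat\mu,\sigma^2,\nu,\eta$ be bounded, nonnegative, measurable functions of time, with $\sigma^2$ and $\nu$ bounded away from $0$, and define $\lambda(t),\mu(t)$ by (1.1). Let $Z$ have drift $\lambda(t)-\mu(t)$, variance $\lambda(t)+\mu(t)$, and the same failures as the queue. Then, for small $\varepsilon$ and all $t>0$,*

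$$\sum_n|P_n(t)-P\{Z(t)\in I_n\}|\le C\varepsilon^2\Big(\log\frac1\varepsilon+\frac1t\Big).$$

**Proof.** Let $\nu_*=\inf\nu$. The age of the current working period has an atom of mass at most $e^{-\nu_*t}$ at $t$, and a density at most $Ce^{-\nu_*s}$ on $(0,t)$.

Given age $s$, the queue has the law of $\widetilde N(s)$ with constant rates equal to the averages of $\lambda$ and $\mu$ over $[t-s,t]$. These rates satisfy (2.1) with a fixed $K$. The conditional law of $Z(t)$ is normal, with the mean of the corresponding $\widetilde Z(s)$. By (3.7), the two variances agree up to a factor $1+O(\varepsilon^2)$.

By the first bound in (3.16), used with $\nu_*$ in place of $\nu$, the conditional error is at most

$$C\min\{1,\ \varepsilon^2(e^{\nu_*s/2}+1/s)\}.$$

Integrating against the law of the age completes the proof. $\square$
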